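# Homeostasis at the nominal level for least squares jackknife-plus predictive distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction remains valid when the learning model is wrong, a property that Xie and Zheng call homeostasis. For the jackknife-plus procedure the guarantee holds only at twice the nominal error rate. We determine when the predictive distribution of a least squares fit is asymptotically calibrated at the nominal level, simultaneously for all populations. For iid data and $p$ regressors, its calibration error is at most $p/n+o(1)$. No model, moment, density or stability condition is needed, and the intervals are not widened. More precisely, in any dimension, only subjects with leverage near one can cause a nonvanishing error. The term $p/n$ is sharp up to a factor of two. Independence can be weakened to the existence of $k$ further exchangeable subjects, and calibration holds for all such laws if and only if $p/n\to0$ and $k\to\infty$. The proof rests on a rigidity property of least squares under exchanges of observations.

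*Keywords:* Predictive distribution; Jackknife-plus; Model mis-specification; Leverage; Exchangeability

## 1. Introduction

Consider $N=n+1$ subjects with values $(\mathbf x_i,y_i)\in\mathbb R^p\times\mathbb R$. The first $n$ are observed, and the response of the last one, $(\mathbf x_{new},y_{new})$, is to be predicted. The usual assumption is

$$(\mathbf x_1,y_1),\dots,(\mathbf x_N,y_N)\ \text{ are iid.}\tag{1}$$

We also work under the weaker assumption that

$$\text{these }N\text{ pairs are the first terms of an exchangeable sequence of length }N+k.\tag{2}$$

Plain exchangeability is the case $k=0$, and (1) allows $k=\infty$. Sampling without replacement from a population of size $N+k$ satisfies (2).

Xie and Zheng [14] explain why a wrong linear learning model still gives valid predictions: the bias of the point predictor is offset by a shift in the residuals. For the jackknife-plus procedure they show that the two approximately cancel at the "average individual". For a random new subject the cancellation is incomplete, and the guaranteed coverage is $1-2\alpha$. Yet in their iid simulations, 95% intervals cover between 94.4% and 96.6% of the time under all four learning models. This suggests a question. *Does least squares restore the nominal level however wrong the model is, and if so, where does this stop?*

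The bound $1-2\alpha$ is due to Barber et al. [3], who show that a specially designed algorithm attains it; see also [11] for exchangeable data and [12] for predictive distributions. Nominal coverage has been proved for stable algorithms [1,3,8,10], in most of these works conditionally on the training data. Besides stability, these results need either a widened interval or a bounded conditional density of the response. Nominal validity can also be obtained by changing the procedure, for example by randomizing the level [5] or by using studentized full conformal scores [13].

We study the unmodified procedure without any of these assumptions. Under (1), its coverage is at least $1-\alpha-p/n-o(1)$, uniformly over all populations, and the same error bound applies to the whole predictive distribution. The result is false under exchangeability alone, even with one regressor and vanishing leverages. So it cannot be derived merely from the smallness of the effect of deleting an observation.

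Section 2 defines the predictive functions and relates their calibration to paired comparisons. Section 3 states the results, Section 4 gives two examples that mark their boundary, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2. Predictive functions, calibration and paired comparisons

### 2.1. The learning model and its predictive functions

The vector $\mathbf x$ contains whichever regressors the learning model uses. Nothing is assumed about how $y$ depends on it. On any data set we fit

$$\hat\beta=S^{+}\sum_i\mathbf x_iy_i,\qquad S=\lambda I+\sum_i\mathbf x_i\mathbf x_i^T,$$

where $S^+$ is the pseudoinverse and $\lambda\ge0$ is a constant shared by all fits. Thus $\lambda=0$ gives least squares, and $\lambda>0$ gives ridge regression.

Let $\hat\beta^{(-i)}$ be the fit to the observed data without subject $i$. Put $R_i=y_i-\mathbf x_i^T\hat\beta^{(-i)}$ and $R_i^*=y^*-\mathbf x_{new}^T\hat\beta^{(-i)}$. The lower and upper predictive functions of [14] are

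$$Q^-(y^*)=\frac{1+\sum_{i=1}^n\mathbf 1(R_i^*\ge R_i)}{n+1},\qquad Q^+(y^*)=\frac{\sum_{i=1}^n\mathbf 1(R_i^*>R_i)}{n+1},$$

and the prediction interval is $C_\alpha=\{y^*:2\min(Q^-(y^*),1-Q^+(y^*))\ge\alpha\}$.

### 2.2. Calibration and cyclic triples

Let $R_{ij}$ be the residual of subject $i$ under the fit to all $N$ subjects except $i$ and $j$. Say that $i$ *beats* $j$ if $R_{ij}>R_{ji}$. Ties are broken by independent uniform labels attached to the subjects. Let $s_i$ be the number of subjects that $i$ beats, and set $\tilde Q=s_N/n$. Then

$$Q^+(y_{new})\le\tilde Q\le Q^-(y_{new}).$$

In the absence of ties, $\tilde Q$ is the predictive distribution $Q$ of [14] evaluated at $y_{new}$. Define the calibration error

$$\mathrm{Err}=\sup_{0\le t\le1}|\mathbb P(\tilde Q\le t)-t|.$$

Up to this error, $Q^+$ and $Q^-$ satisfy the inequalities that define upper and lower predictive distributions in [14].

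Three subjects form a *cyclic triple* if each beats exactly one of the other two. Their number $c_3$ satisfies the classical identity [7]

$$c_3=\binom N3-\sum_i\binom{s_i}2=\frac12\Big\{\sum_{i=1}^N(i-1)^2-\sum_{i=1}^Ns_i^2\Big\}.\tag{3}$$

Calibration therefore requires cyclic triples to be rare.

Let $h_{ij}=\mathbf x_i^TS^+\mathbf x_j$ and $e_i$ be the hat matrix and the residuals of the fit to all $N$ subjects, and write $h_{new}=h_{NN}$. The deletion formula gives

$$\begin{pmatrix}1-h_{ii}&-h_{ij}\\-h_{ij}&1-h_{jj}\end{pmatrix}\begin{pmatrix}R_{ij}\\R_{ji}\end{pmatrix}=\begin{pmatrix}e_i\\e_j\end{pmatrix}\tag{4}$$

whenever the matrix is invertible.

## 3. Least squares prediction and homeostasis at the nominal level

### 3.1. The case where leverages stay away from one

Write $\nu=\min(n,k)$, so that $\nu=n$ under (1). The following is our main result.

**Proposition 1.** *For each $\tau\in(0,1)$ there is a function $\delta_\tau$, with $\delta_\tau(\nu)\to0$ as $\nu\to\infty$, such that for all $n,p,\lambda,\alpha$ and every law satisfying (2),*

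$$\mathrm{Err}\le\mathbb P(h_{new}>1-\tau)+\delta_\tau(\nu),$$

$$\mathbb P(y_{new}\in C_\alpha)\ge1-\alpha-\mathbb P(h_{new}>1-\tau)-\delta_\tau(\nu).$$

*Consequently, for a universal function $\delta(\nu)\to0$,*

$$\mathrm{Err}\le\frac pn+\delta(\nu),\qquad\mathbb P(y_{new}\in C_\alpha)\ge1-\alpha-\frac pn-\delta(\nu).$$

The bounds do not involve the responses, which may be discrete or have no moments. Under (1), the error tends to zero in each of the following cases:

- $p=o(n)$, with arbitrary regressors;
- $p/n\to\kappa<1$, with centered nondegenerate Gaussian regressors, whose least squares leverages tend to $\kappa$;
- ridge regression in any dimension, with $\|\mathbf x\|^2/\lambda$ bounded.

The proof also covers comparisons of $|R_{ij}|$ with $|R_{ji}|$. Hence the coverage bounds hold for the symmetric jackknife-plus interval of [3] as well.

Proposition 1 follows from the next statement.

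**Proposition 2.** *Fix $\tau\in(0,1)$. The probability that subjects $1,2,3$ form a cyclic triple and all have leverage at most $1-\tau$ tends to zero as $\nu\to\infty$, uniformly over $p$, $\lambda$ and all laws satisfying (2). This holds for both signed and absolute residuals.*

The idea is as follows. By (4), a cyclic triple typically needs three nearly equal deleted residuals. We would like to destroy this near-tie by exchanging other sampled subjects for unsampled ones. But the effects of the departing and arriving subjects can cancel, so that higher-order terms decide the comparison. The comparison is the sign of a polynomial of degree up to $p$ in the inclusion indicators. Even the bound $8p\sqrt n$ for the average sensitivity of such signs, announced in [9], is informative only for $p=o(\sqrt n)$.

We show that cancellation is rigid. When it occurs, the relevant block of the hat matrix is close to a diagonal matrix plus one of bounded rank. At every scale, the comparison is then governed by a polynomial whose degree depends only on $\tau$.

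### 3.2. The boundary

**Proposition 3.** *Let $\lambda=0$ and $0<t<1/2$.*

*(i) If $p\ge\kappa n$ for a constant $\kappa>0$, there are laws satisfying (1) with*
$$\liminf_{n\to\infty}\mathbb P\{Q^-(y_{new})<t\}\ge t+\min(t,\kappa/2).$$

*(ii) For $p=1$ and each fixed $k$, there are laws satisfying (2), with all leverages tending to zero, for which $\liminf\mathrm{Err}>0$. For $k=0$ they give $\liminf\mathbb P\{Q^-(y_{new})<t\}\ge2t$.*

*Hence the supremum of $\mathrm{Err}$ over all laws satisfying (2) tends to zero if and only if $p/n\to0$ and $k\to\infty$.*

For instance, with iid data and $p=n/10$, a nominal 95% lower prediction bound can fail 10% of the time in the limit. Least squares itself thus attains the factor of two. On the other hand, $k$ may grow arbitrarily slowly, so that the sample is almost a census. Table 1 collects the conclusions.

**Table 1.** Whether $\mathrm{Err}\to0$ is guaranteed.

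| Regressors | $k\to\infty$, including iid | $k$ bounded |
|---|---|---|
| $p=o(n)$ | Yes | No |
| Any $p$, with $\mathbb P(h_{new}>1-\tau)\to0$ | Yes | No |
| $p\ge\kappa n$, otherwise unrestricted | No | No |

## 4. Examples

The two examples prove parts (i) and (ii) of Proposition 3. Its last assertion then follows from Proposition 1, since unused regressors can be set to zero.

**Example 1** *(Interpolation).* Fix $0<\theta<\min(\kappa,2t)$ and $\eta>0$ with $a=t-\theta/2-2\eta>0$. Let $q=\lfloor\theta N\rfloor$. With probability $\theta+\eta$, a subject is *active*: we draw $v$ uniformly on $[-1,1]$ and set

$$\mathbf x=e^{-M|v|}(1,v,\dots,v^{q-1})^T,\qquad y=e^{-M|v|}v^q.$$

With probability $a$ the subject is $(\mathbf 0,-1)$, and otherwise it is $(\mathbf 0,1)$. With probability tending to one there are at least $q+2$ active subjects. Let $J$ consist of the $q+2$ with the smallest $|v|$.

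By the Cauchy–Binet formula, the least squares solution is an average of the $q$-point interpolants, weighted by squared determinants. As $M\to\infty$, each leave-two-out fit therefore tends to the interpolant at the $q$ remaining nodes closest to zero. All active residuals tend to zero, and for $i,j\in J$,

$$R_{ij}=e^{-M|v_i|}\Big\{\prod_{l\in J\setminus\{i,j\}}(v_i-v_l)+o(1)\Big\}.$$

Choose $M=M_n$ so large that the resulting limiting comparisons hold with probability tending to one.

Let $\epsilon_i$ be the sign of $\prod_{l\in J\setminus\{i\}}(v_i-v_l)$. These signs alternate along the ordered nodes. If $|v_i|<|v_j|$, then $i$ beats $j$ exactly when $\epsilon_iv_j<0$.

Fix a member of $J$. The nodes closer to zero are consecutive, so it beats half of them, up to rounding. Given all the $|v_j|$, the signs of the $v_j$ are independent and fair. So it also beats half of the farther members of $J$, up to an error that is $o_p(n)$ uniformly over $J$.

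Every member of $J$ therefore beats or ties at most $(a+\theta/2+\eta)N+o_p(n)=(t-\eta)N+o_p(n)$ subjects. The same bound holds for the subjects $(\mathbf 0,-1)$. By exchangeability,

$$\liminf\mathbb P\{Q^-(y_{new})<t\}\ge a+\theta=t+\theta/2-2\eta.$$

Letting $\eta\downarrow0$ and $\theta\uparrow\min(\kappa,2t)$ slowly proves (i).

**Example 2** *(A near census).* Let $m=\lfloor tN\rfloor-2$. A population of size $N+k$ contains $2m$ active subjects with

$$x_i\in\{\pm1,\dots,\pm m\},\qquad y_i=-1+x_i^2\Big/\sum_lx_l^2,$$

each value of $x$ occurring once. All other subjects equal $(0,0)$. Sample $N$ subjects without replacement. All leverages tend to zero, and with probability tending to $(1-2t)^k$ every active subject is sampled.

On that event $\hat\beta=0$, so $e_i=-(1-h_{ii})$ for active $i$. By (4), an active subject loses to every inactive one, and for two active subjects

$$R_{ij}-R_{ji}=\frac{h_{ij}(h_{jj}-h_{ii})}{1-h_{ii}-h_{jj}}.$$

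Replacing $x_j$ by $-x_j$ reverses this sign. Each active subject thus has $m-1$ strict wins and one tie. When $k=0$, this gives $\mathbb P\{Q^-(y_{new})<t\}\ge2m/N\to2t$.

For general $k$, identity (3) applied to the active subjects gives $m^3/3+O(m^2)$ cyclic triples on this event. Applied to the whole sample, it then gives

$$\limsup\mathbb E\tilde Q^2\le\tfrac13-\tfrac23t^3(1-2t)^k<\tfrac13.$$

This proves (ii).

## 5. Conclusion

For least squares, a wrong learning model does not by itself cost the jackknife-plus its nominal level. A loss that persists in large samples requires either subjects that the fit nearly interpolates, or a sample that cannot be extended by many further exchangeable subjects. Both kinds of loss occur.

Three limitations remain. The proof uses compactness and gives no explicit rate for $\delta(\nu)$. The best coefficient of $p/n$ is located only within $[1/2,1]$. Finally, all probabilities are marginal over the training data and the new subject.

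## Appendix A. Proofs

Throughout, $\tau$ is fixed. We use three published facts.

**(F1)** Each member of a semialgebraic family of sets is a union of boundedly many connected real-analytic semialgebraic manifolds (cells), which again range over a semialgebraic family [4, Sections 2.9 and 9.1].

**(F2)** (Łojasiewicz inequality.) If $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_1=0$ implies $f_2=0$, then $|f_2|^D\le A|f_1|$ for some constant $A$ and integer $D\ge1$ [4, Corollary 2.6.7].

**(F3)** If $P$ has degree at most $d$ on $\{0,1\}^j$, with $j\ge2$, then the fraction of edges on which $\mathbf 1(P>0)$ changes is at most $A_d(\log j)^{A_d'}/\sqrt j$, for constants depending only on $d$ [6].

### A.1. Rigidity of cancellation

A *configuration* consists of a finite set $W$, signs $\sigma_a=\pm1$, numbers $w_a$ and $r_a\in[\sqrt\tau/2,2]$, and a symmetric matrix $K$ with $K_{aa}=\sigma_a$. A subset $J\subseteq W$ is *balanced* if $\sum_{a\in J}\sigma_a=0$. Put

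$$\Phi(J)=w_J^TK_{JJ}^{-1}r_J,\qquad\Phi(\emptyset)=0.$$

In Section A.3, this will be the effect on a comparison of adding the positive elements of $J$ to the sample and deleting the negative ones.

The configuration is *$\gamma$-small* if $|w_ar_a-1|\le\gamma$ for all $a$ and $|K_{ab}|\le\gamma$ for $a\ne b$. In that case set $B_{ab}=K_{ab}/(r_aw_b)$, so that $\Phi(J)=\mathbf 1^TB_{JJ}^{-1}\mathbf 1$. The *contrast* of four distinct elements $a,a',b,b'$ is

$$B_{ab}-B_{ab'}-B_{a'b}+B_{a'b'}.$$

**Lemma A1.** *Fix a semialgebraic family of analytic functions on an open box $\Xi$. If members $f_1,\dots,f_l$ and points $\xi_1,\dots,\xi_l\in\Xi$ satisfy $f_i(\xi_j)=0$ exactly when $i\ne j$, then $l$ is bounded by a constant depending only on the family.*

*Proof.* We show by induction on $e$ that a set of dimension at most $e$, taken from any fixed semialgebraic family of subsets of $\Xi$, contains boundedly many $\xi_i$. Split the set into cells by (F1). If a cell contains $\xi_i$, then $f_i$ does not vanish identically on it. The other points in that cell lie in the zero set of $f_i$ on the cell. This set ranges over a semialgebraic family and, by analyticity, is empty or has dimension less than $e$. Finally, apply the claim to $\Xi$. ∎

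**Lemma A2.** *There are $\gamma>0$ and $m_0$, depending only on $\tau$, with the following property. Suppose a $\gamma$-small configuration has more than $m_0$ elements of each sign, and $\Phi(J)=0$ for every balanced $J$ with $|J|\le70$. Then all contrasts vanish after at most $m_0$ elements are removed.*

*Proof.* **Step 1: each entry is determined by boundedly many parameters.** Set aside two *anchors* of each sign. Describe every other element $a$ by its sign and by

$$\xi_a=\big(r_a,\ w_ar_a,\ (K_{ao})_{o\text{ anchor}}\big)\in\Xi=(\sqrt\tau/3,3)\times(1-2\gamma,1+2\gamma)\times(-2\gamma,2\gamma)^4.$$

Take any two signed points of $\Xi$. Complete them to a balanced set of four using two anchors, chosen according to the unordered pair of signs. The only unspecified matrix entry is the entry $z$ between the two points. At $z=0$ we have $\Phi=O(\gamma)$, and for $|z|\le\sqrt\gamma$,

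$$\partial\Phi/\partial z=-\sigma\sigma'(wr'+w'r)+O(\sqrt\gamma),\qquad wr'+w'r\ge2(1-2\gamma).$$

For small $\gamma$, the equation $\Phi=0$ thus has exactly one root $\mathcal K$ in this range, and $\mathcal K=O(\gamma)$. The root is symmetric, semialgebraic and analytic in the two points. By hypothesis, $K_{ab}=\mathcal K(a,b)$ for distinct non-anchors.

We can now define $\Phi$ for any list of at most 70 signed points of $\Xi$, *with repetitions allowed*. Use the signs on the diagonal and $\mathcal K$ off it. For small $\gamma$ the matrix is invertible. The resulting functions are analytic, and they form a semialgebraic family with the anchor data as parameters.

**Step 2: after a bounded removal, $\Phi$ vanishes on balanced lists with repetitions.** The *excess* of a list of non-anchors is its length minus its number of distinct elements. By hypothesis, $\Phi$ vanishes on balanced lists of excess zero.

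Suppose it vanishes on all balanced lists of excess less than $l$ formed from the remaining elements. Take a maximal family of pairwise disjoint balanced lists of excess $l$ with $\Phi\ne0$. In the $i$th list, mark one occurrence of a repeated element $a_i$. Let $f_i(\xi)$ be the value of $\Phi$ when the parameter of that occurrence is replaced by $\xi$.

Then $f_i(\xi_{a_i})\ne0$. If $j\ne i$ and $a_j$ has the same sign as $a_i$, then $f_i(\xi_{a_j})=0$, because the replacement lowers the excess. Lemma A1, applied to each sign, bounds the size of the family. Remove all its elements. After fewer than 70 rounds the claim holds, and a bounded number $m_0$ of elements, including the anchors, have been removed.

**Step 3: repetitions force the contrasts to vanish.** Take four remaining elements, add a fifth if necessary so that both signs occur, and call the set $F$. For all $a,b\in F$, including $a=b$, put $\mathcal B_{ab}=\mathcal K(a,b)/(r_aw_b)$.

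For the list with $\mu_a$ copies of each $a$, let $\omega_a=\mu_a/(B_{aa}-\mathcal B_{aa})$ and $\Omega=\operatorname{diag}(\omega_a)$. The denominators are $\sigma_a+O(\gamma)$. The Woodbury identity gives $\Phi=\mathbf 1^T(I+\Omega\mathcal B)^{-1}\Omega\mathbf 1$, so

$$\det(I+\Omega\mathcal B)\,\Phi=\det\{I+\Omega(\mathcal B+\mathbf 1\mathbf 1^T)\}-\det(I+\Omega\mathcal B)=\sum_{\emptyset\ne A\subseteq F}\Big(\prod_{a\in A}\omega_a\Big)\mathbf 1^T\operatorname{adj}(\mathcal B_{AA})\mathbf 1.$$

This polynomial in $\mu$ has degree at most one in each variable and total degree at most five.

Let the multiplicity of one positive element range over $15,\dots,20$. Determine that of one negative element by balance, and let the others range over $0,\dots,5$. These lists have length at most 70, so the polynomial vanishes on this grid. It therefore vanishes on the whole hyperplane $\sum\sigma_a\mu_a=0$ and is divisible by $\sum\sigma_a\mu_a$. The quotient has degree zero in every variable. Hence

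$$\mathbf 1^T\operatorname{adj}(\mathcal B_{AA})\mathbf 1=0\qquad\text{whenever }|A|\ge2.\tag{5}$$

For $|A|=2$, (5) says that $\mathcal A_{ab}=\mathcal B_{ab}-(\mathcal B_{aa}+\mathcal B_{bb})/2$ is antisymmetric. Up to sign, the left side of (5) is a determinant bordered by ones, so it is unchanged when $\mathcal B$ is replaced by $\mathcal A$. For $|A|=3$ it then equals $(\mathcal A_{ab}+\mathcal A_{bc}+\mathcal A_{ca})^2$. It follows that $\mathcal A_{ab}-\mathcal A_{a'b}=\mathcal A_{aa'}=\mathcal A_{ab'}-\mathcal A_{a'b'}$, and the contrast is zero. ∎

**Lemma A3.** *There is an integer $d$, depending only on $\tau$, with the following property. Fix a set $W$ with $j$ elements of each sign. Take a sequence of configurations on $W$ whose off-diagonal entries tend to zero, and an arbitrary sequence of numbers $g_0$. On balanced sets define $g(J)=g_0-\Phi(J)$, and suppose $\epsilon=\max_J|g(J)|>0$. Then every limit point of $g/\epsilon$ is a polynomial of degree at most $d$ in the indicators $\mathbf 1(a\in J)$.*

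*Proof.* We pass to subsequences freely. Implied constants may depend on $j$. If $w=0$, then $g$ is constant. Otherwise rescale $w$ and $g_0$ so that $\max_a|w_ar_a|=1$. Then

$$g(J)=g_0-\sum_{a\in J}\sigma_aw_ar_a+o(1).$$

If $\epsilon$ stays away from zero, the limit is affine. So assume $\epsilon\to0$. Taking $J=\emptyset$ shows that $|g_0|\le\epsilon$, and hence $|\Phi(J)|\le2\epsilon$ for all balanced $J$. Taking $|J|=2$ shows that the $w_ar_a$ have a common limit, which we may take to be 1. The configurations are therefore eventually $\gamma$-small.

Let $m_1=4(m_0+1)$. The $\gamma$-small configurations with $m_1$ elements of each sign form a compact semialgebraic set. On it, let $f_1$ be the largest $|\Phi(J)|$ over balanced $J$ with $|J|\le70$. Let $f_2$ be the maximum, over families of $m_0+1$ disjoint quadruples, of the smallest absolute contrast in the family. By Lemma A2, $f_1=0$ implies $f_2=0$. So (F2) gives $f_2^D\le Af_1$, with $A$ and $D$ depending only on $\tau$.

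Suppose $j\ge m_1$. Any $m_0+1$ disjoint quadruples in $W$ lie in a subconfiguration of this size. A maximal disjoint family of quadruples with absolute contrast above $(2A\epsilon)^{1/D}$ therefore has at most $m_0$ members. Let $Z$ consist of their elements and two further elements $a',b'$. For distinct $a,b\notin Z$,

$$B_{ab}=B_{ab'}+B_{a'b}-B_{a'b'}+O(\epsilon^{1/D}).$$

The main term has rank at most two. If $j<m_1$, take $Z=W$. In either case $|Z|\le2m_1$. Absorbing the off-diagonal entries in the rows and columns of $Z$ into the main term, we obtain

$$B=\Lambda+L+E.$$

Here $\Lambda$ is diagonal and tends to $\operatorname{diag}(\sigma_a)$, $L\to0$ has rank at most $4m_1+2$, and $E=O(\epsilon^{1/D})$.

Now put $\Omega=\operatorname{diag}\{\mathbf 1(a\in J)/\Lambda_{aa}\}$, $\rho=\det(I+\Omega L)$ and $G=(I+\Omega L)^{-1}\Omega$. The matrix $G$ is $\{(\Lambda+L)_{JJ}\}^{-1}$ padded with zeros. By the rank bound, $\rho$ and the entries of $\rho G$ are polynomials of degree at most $4m_1+3$ in the indicators. The Neumann series gives

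$$\Phi(J)=\sum_{l=0}^D(-1)^l\,\mathbf 1^TG(EG)^l\mathbf 1+O(\epsilon^{1+1/D}).$$

Thus $\rho^{D+1}g$ is within $o(\epsilon)$ of a polynomial of degree at most $d=(D+1)(4m_1+3)$. Since $\rho\to1$ and these polynomials form a closed subspace, the lemma follows. ∎

### A.2. Exchanges rarely change the sign

The *slice of order $j$* is the set of $j$-element subsets of a $2j$-element set. A *swap* exchanges one member for one non-member. Fixing $j-j'$ members and $j-j'$ non-members gives a *subslice* of order $j'$.

Call a sequence of functions $g$ on a slice *tame* if, on every subslice, every limit point of $g/\max|g|$ has degree at most $d$. The maximum is taken over that subslice, and $0/0=0$. Let $\pi(j)$ be the supremum, over tame sequences on the slice of order $j$, of the upper limit of the probability that a uniform swap changes $\operatorname{sgn}g\in\{-1,0,1\}$.

**Lemma A4.** $\pi(j)\to0$ *as* $j\to\infty$.

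*Proof.* Let $j>d$. Pass to a subsequence on which the signs of $g$ are fixed and $g/\max|g|\to P$. We may assume $P\not\equiv0$.

First, $P$ is nonzero at $\binom{2j-2d}{j-d}\ge4^{-d}\binom{2j}j$ points or more. This bound is known [2], and follows by induction on $d$. Indeed, if $P$ is not constant, then some difference $P(T\cup\{a\})-P(T\cup\{b\})$ is a nonzero polynomial of degree at most $d-1$ on a slice of order $j-1$.

Second, a uniform swap changes $\operatorname{sgn}P$ with probability at most $\eta_j$, where $\eta_j\to0$ depends only on $d$. To see this, pair the $2j$ elements at random. The sets containing one element of each pair form a cube, on which we apply (F3) to $P$ and $-P$.

Now generate a uniform swap by first choosing a uniform subslice of order $j'$. Except with probability $4^{j'}j'^2\eta_j$, the sign of $P$ is constant on it. If this constant is nonzero, the sign of $g$ is constant there too. The constant is zero with probability at most $1-4^{-d}$, and the restriction of $g$ is still tame. Hence

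$$\pi(j)\le(1-4^{-d})\,\pi(j')+4^{j'}j'^2\eta_j.$$

Take the upper limit in $j$ and then in $j'$. ∎

### A.3. Proof of Proposition 2

Suppose the probability is at least $c>0$ along a sequence of laws with $\nu\to\infty$. Fix $j$, and then $m\ge(j+2)^2$.

**Step 1: a finite pool.** By (2), we may draw $N+m$ exchangeable subjects. Let $V$ be the last $2m$ of them. For $T\subseteq V$, let $\mathcal D_T$ consist of $T$ and the first $N-m$ subjects. When $|T|=m$, it has the law of the original sample.

In any hat matrix, $\sum_bh_{ab}^2\le h_{aa}\le1$. Exchangeability therefore gives $\mathbb Eh_{ab}^2\le1/(N-m)$ in $\mathcal D_T$, for distinct $a,b\in T$. With probability tending to one,

$$|h_{ab}|\le N^{-1/4}\ \text{ in }\mathcal D_T,\quad\text{for all }T\subseteq V\text{ and all distinct }a,b\in T.\tag{6}$$

So for each large $N$ we can fix data and distinct tie-breaking labels that satisfy (6) and have the following property. If $T$ is a uniform $m$-subset of $V$, and $(i_1,i_2,i_3)$ is a uniform triple of distinct elements of $T$, then

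$$\mathbb P(\text{the triple is cyclic in }\mathcal D_T\text{ and has leverages at most }1-\tau)\ge c/2.\tag{7}$$

From now on the data are fixed, and limits are taken as $N\to\infty$.

For $a\in V$, let $\ell_a(T)$ be its leverage in $\mathcal D_{T\cup\{a\}}$, and let $u_a(T)$ be its residual under the fit to $\mathcal D_{T\setminus\{a\}}$. Pass to a subsequence on which all comparisons and residual signs are fixed, all $\ell_a(T)$ converge, and all ratios of nonzero absolute residuals converge in $[0,\infty]$.

**Step 2: clusters.** Call $a$ *regular at $T$* if $\lim\ell_a(T)\le1-\tau$. Among regular subjects with $u_a(T)\ne0$, the relation $|u_a(T)/u_b(T)|\to1$ is an equivalence. Call its classes the *clusters at $T$*.

Let $a$ be regular at $T$ and $b\ne a$, and work in $\mathcal D_{T\cup\{a,b\}}$. Adding data cannot increase a leverage, so $h_{aa}\le\ell_a(T)$ and $h_{bb}\le\ell_b(T)$. Deleting $a$ changes the leverage of $b$ by $h_{ab}^2/(1-h_{aa})=o(1)$. Hence the same subjects are regular at $T$ and at $T\triangle\{a\}$.

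If $b$ is also regular, (4) shows that its deleted residual in this sample is $R_{ba}-h_{ab}R_{ab}/(1-h_{bb})$, and likewise for $a$. By (6),

$$u_b(T\triangle\{a\})-u_b(T)=o\big(|u_a(T)|+|u_b(T)|\big).\tag{8}$$

Also $u_a(T\triangle\{a\})=u_a(T)$. There are two consequences.

(a) If $C$ is a cluster at $T$, it remains a cluster after any change of $T$ inside $C$, and the signs of its residuals are preserved. Whether $C$ is a cluster thus depends only on $T\setminus C$.

(b) A cyclic triple of regular subjects lies in one cluster. Let $u$ be the largest of their three absolute deleted residuals. If $u=0$, then (8) shows that the labels decide all three comparisons, so there is no cycle. Otherwise, the three inequalities of the cycle and (8) force the deleted residuals, or their absolute values, to agree up to $o(u)$.

**Step 3: small or unbalanced clusters are negligible.** The probability that the triple lies in a cluster with $|C\cap T|<\sqrt m$ is at most $m^{-1/2}$.

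Next consider clusters with $|C\cap T|\ge\sqrt m$ and $|C\setminus T|<j$. If $T$ were uniform over all subsets of $V$, then by (a), $T\cap C$ would be uniform given that $C$ is a cluster. There are at most $2m$ clusters at any $T$, and $|T|=m$ has probability at least $1/(2m+1)$. So for a uniform $m$-subset, such a cluster exists with probability at most

$$2m(2m+1)\max_{l\ge\sqrt m}\mathbb P\{\mathrm{Bin}(l,\tfrac12)<j\}.$$

For fixed $j$, both bounds tend to zero as $m\to\infty$.

**Step 4: the remaining clusters.** Condition on the cluster $C$ containing the triple and on $T\setminus C$, where $|C\cap T|\ge j+2$ and $|C\setminus T|\ge j$. By (a), $T\cap C$ is a uniform subset of its size, and the triple is uniform within it.

Choose $i_4$ uniformly in $C\setminus T$. The single fit that omits the triple and includes $i_4$ orders the triple transitively. If the triple is cyclic, one of its three comparisons must differ from this order. By symmetry, the conditional probability of a cycle is at most three times the probability that swapping $i_3$ for $i_4$ changes the comparison of $i_1$ with $i_2$.

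Condition also on $i_1,i_2$, which are left out of all the following fits. Their comparison is determined by the sign of the difference $g$ of their residuals. This is an affine function of $\hat\beta$. By (a), the same is true for absolute residuals.

The swap is uniform within $C\setminus\{i_1,i_2\}$. It can be generated by first choosing a uniform subslice of order $j$ and then a uniform swap within it. We claim that $g$ is tame on each such subslice.

Take any of its subslices. Let $W$ be the free elements and $T_0$ one of the corresponding subsets of $V$. Let $S$, $\hat\beta$ and the residuals $e_a$ refer to the fit to $\mathcal D_{T_0}$. Put $\sigma_a=-1$ for $a\in T_0$ and $\sigma_a=1$ otherwise, and set

$$\tilde K=\operatorname{diag}(\sigma_a)+(\mathbf x_a^TS^+\mathbf x_b)_{a,b\in W}.$$

Adding or deleting a regular subject does not change the range of $S$. The Woodbury identity therefore gives

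$$\hat\beta(T_0\triangle J)=\hat\beta+S^+\mathbf X_J^T\tilde K_{JJ}^{-1}e_J,\qquad J\subseteq W.$$

Each off-diagonal entry of $\tilde K$ is obtained from an entry in (6) by at most two deletions. Each deletion divides it by a number at least $\tau-o(1)$, so these entries tend to zero. Moreover, for members and non-members alike,

$$e_a/|\tilde K_{aa}|^{1/2}=\{1-\ell_a(T_0)\}^{1/2}\,u_a(T_0).$$

Normalize the diagonal of $\tilde K$ to $\sigma_a$. Change signs of coordinates to make the displayed numbers positive, and divide them by the absolute deleted residual of one member of $C$. The resulting $r_a$ have limits in $[\sqrt\tau,1]$, and

$$g(T_0\triangle J)=g_0-w_J^TK_{JJ}^{-1}r_J$$

for suitable $g_0$ and $w$. The subslice corresponds to the balanced sets $J$, so Lemma A3 proves the claim.

Combining (7), (b) and Steps 3 and 4, and letting $m\to\infty$, we obtain $c/2\le3\pi(j)$. For large $j$ this contradicts Lemma A4. ∎

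### A.4. Proof of Proposition 1

Let $b$ subjects have leverage above $1-\tau$. Among the other $N-b$, let $s'_{(1)}\le s'_{(2)}\le\cdots$ be the numbers of wins within that group, and let $c_3'$ count its cyclic triples. Put $\Delta_i=s'_{(i)}-(i-1)$.

Any $l$ subjects have at least $\binom l2$ wins in total. So the partial sums of the $\Delta_i$ are nonnegative, and their total is zero. Summation by parts gives $\sum\Delta_is'_{(i)}\le0$. By (3),

$$2c_3'=\sum\Delta_i^2-2\sum\Delta_is'_{(i)}\ge\sum\Delta_i^2.$$

Suppose the number of these scores below an integer $m\in[0,N-b]$ differs from $m$ by $l$. Then $l$ of the $|\Delta_i|$ are at least $1,2,\dots,l$, respectively. Hence $l\le\zeta:=(6c_3')^{1/3}$.

Each subject in the group has between $0$ and $b$ further wins. For integers $0\le m\le m'\le N$, it follows that

$$\big|\#\{i:s_i<m\}-m\big|\le b+\zeta,\qquad\#\{i:m\le s_i<m'\}\ge m'-m-b-2\zeta.$$

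Take expectations, divide by $N$ and use exchangeability. We have $\mathbb Eb/N=\mathbb P(h_{new}>1-\tau)$. By Proposition 2 and Jensen's inequality, $\mathbb E\zeta/N\to0$ uniformly. Rounding contributes $O(1/n)$, and $\alpha/2\le\tilde Q\le1-\alpha/2$ implies $y_{new}\in C_\alpha$. This proves the first two bounds.

Finally, $\sum_ih_{ii}\le p$, so

$$\mathbb P(h_{new}>1-\tau)\le\min\Big\{1,\frac p{(1-\tau)N}\Big\}\le\frac pn+\tau.$$

Take $\delta(\nu)=\inf_\tau\{\tau+\delta_\tau(\nu)\}$. ∎
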